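# The Price of Confidence Region Tuning for Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Gunes and Bondell tune a penalized regression by taking the point of smallest penalty in a confidence ellipsoid. They find that this estimator predicts poorly, while the usual tuning rules correspond to very low confidence levels. We ask whether the conflict remains when the region may have any shape. For the normal linear model with known variance and a fixed convex penalty, it nearly disappears. Given any estimator and any $\varepsilon>0$, there is a $1-\alpha$ confidence region whose sparsest point has, at every parameter value, at most $1+\varepsilon$ times the prediction risk of that estimator, plus a constant depending only on $\varepsilon$ and $\alpha$. No data are held out. The proof is nonconstructive, and the region need not be convex.

We also show that $\varepsilon$ cannot be zero, and that with the factor 3 in place of $1+\varepsilon$ the best constant has order $\log^2(1/\alpha)$ as $\alpha\to0$. For least squares we give an explicit construction and determine the price of confidence. In the worst case over dimensions, designs and penalties, it is asymptotically $2.51\ldots\times\log(1/\alpha)$ in units of the error variance.

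**Keywords:** Confidence region, Convex penalty, LASSO, Minimax risk, Tuning parameter

## 1 Introduction

Penalized regression requires a tuning parameter, and the choice of this parameter is often hard to explain. Gunes and Bondell (2012) proposed to fix a confidence level and report the sparsest point of the corresponding confidence region, where "sparsest" means having the smallest penalty. For a fixed penalty and a 95% region, the reported fit is then, with probability at least 0.95, no more complex than the truth. In particular, the family-wise error rate under the null model is at most 5%.

Their numerical work suggests that this guarantee is expensive. The tuning parameters chosen by AIC, BIC and cross-validation correspond to very low confidence levels. The estimator tuned at 95% has larger model error than all three, and has to be refitted if prediction is the goal. It is natural to ask whether the expense comes from the guarantee or only from the ellipsoid used to obtain it. *How accurate can the sparsest point of a confidence region be?*

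Consider the LASSO with 1000 orthonormal predictors and unit error variance. Least squares has prediction risk 1000. The sparsest point of the 95% ellipsoid has maximal risk above 2074, and no bounded region of fixed shape avoids an excess proportional to the dimension. We construct a 95% region whose sparsest point has risk at most 1055. The excess of 55 is the same for every dimension, design and convex penalty.

Our main result extends the comparison to all estimators, in the normal linear model with known variance. Any risk function, including that of a method tuned by cross-validation, can be matched by the sparsest point of a confidence region, up to a factor $1+\varepsilon$ and a dimension-free constant.

The closest earlier guarantee is due to Donoho (1995). Soft thresholding is, with high probability, at least as smooth as the truth in many norms at once, and its risk is within a logarithmic factor of minimax. Minimizing complexity over a confidence region also underlies Donoho (1988), the Dantzig selector (Candès and Tao, 2007) and the method of Davies et al. (2009). Berk et al. (2021) showed that $L_1$ minimization over a ball is polynomially suboptimal for very sparse signals, whatever fixed radius is used. These works study particular regions. We treat one penalty at a time, but optimize over all regions and compare with all estimators.

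A standard way to attach a guarantee to an arbitrary estimator is to hold out data, as in Wasserman et al. (2020). This cannot give our result, because a risk can be very sensitive to the sample size. For a normal mean in $\{0,a\}^p$ with $a^2=8\log p$, rounding has risk $O(\log p)$. Every estimator based on a fixed fraction $1-\eta$ of the information has maximal risk at least $p^{\eta-o(1)}$.

Section 2 defines the implied confidence level of an estimator and treats regions of fixed shape. Section 3 contains the main theorem and the lower bounds. Section 4 solves the least squares case, and Section 5 discusses limitations. The proofs are collected in the Appendix.

## 2 Tuning via Confidence Regions

### 2.1 The setting

Let $\mathbf Y\sim N(\mathbf X\beta,\sigma^2\mathbf I)$, where $\sigma$ is known and $\mathbf X$ has full column rank $p$. A *penalty* is a finite convex function $J\ge0$ that vanishes only at the origin and does not depend on $\mathbf Y$. The LASSO, elastic net and OSCAR penalties are examples.

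With $\hat\beta$ the least squares estimator, put $\theta=(\mathbf X^T\mathbf X)^{1/2}\beta/\sigma$ and $y=(\mathbf X^T\mathbf X)^{1/2}\hat\beta/\sigma$. Then
$$y=\theta+z,\qquad z\sim N_p(0,\mathbf I).$$
We regard $J$ as a function of $\theta$, so that the design is absorbed into the penalty. The risk of an estimator $\delta$ is
$$R(\theta,\delta)=E_\theta|\delta-\theta|^2,$$
which is the expected squared error of its fitted values divided by $\sigma^2$. Throughout, $0<\alpha<1$ and $\ell=\log(1/\alpha)$.

Our upper bounds also cover designs of lower rank, including $p>n$. One works in the column space of $\mathbf X$, and assigns to each vector of fitted values the smallest penalty of a coefficient vector that produces it.

### 2.2 Implied Confidence Level

Suppose that $\tilde\theta$ minimizes $J$ over a $1-\alpha$ confidence region. Whenever the region covers $\theta$, we have $J(\tilde\theta)\le J(\theta)$. Hence
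$$P_\theta\{J(\tilde\theta)\le J(\theta)\}\ge1-\alpha\quad\text{for all }\theta. \tag{1}$$
Conversely, if (1) holds, then $\{\theta:J(\theta)\ge J(\tilde\theta)\}$ is a $1-\alpha$ confidence region over which $\tilde\theta$ minimizes $J$.

**Definition.** An estimator is *confidence tuned at level $1-\alpha$* if it satisfies (1).

The infimum over $\theta$ of the probability in (1) is therefore the highest level that any region can give the estimator. It is an implied confidence level that makes no reference to the ellipsoid. If a bounded region is wanted, one may intersect the region above with the usual $1-\alpha'$ ellipsoid and adjoin $\tilde\theta$. The level is then at least $1-\alpha-\alpha'$.

Taking $\theta=0$ in (1) gives the family-wise error guarantee
$$P_0(\tilde\theta\ne0)\le\alpha. \tag{2}$$

### 2.3 Regions of Fixed Shape

The ellipsoid and the region of the Dantzig selector are both translates $y+G$ of a fixed set $G$. For the LASSO, all such regions are costly.

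**Proposition 1.** *Regions of Fixed Shape: Let $J$ be the $L_1$ norm of $\theta$, $p\ge2$ and $\alpha\le1/2$. If $G$ is compact and $y+G$ is a $1-\alpha$ confidence region, then any sparsest point $\tilde\theta$ of the region satisfies*
$$\sup_\theta R(\theta,\tilde\theta)\ge p+\big(\sqrt{2p/\pi}-1\big)^2 .$$
*For the usual ellipsoid, the right side can be replaced by $p+\chi^2_{p,\alpha}$, where $\chi^2_{p,\alpha}$ is the upper $\alpha$ quantile.*

## 3 Estimation Accuracy

The loss in Proposition 1 is not a consequence of (1).

**Theorem 1.** *Matching an Arbitrary Estimator: Fix $p$, a penalty $J$, a level $1-\alpha$ and an estimator $\delta$.*

*(a) For every $\varepsilon>0$, there is a nonrandomized estimator $\tilde\theta$, confidence tuned at level $1-\alpha$, such that*
$$R(\theta,\tilde\theta)\le(1+\varepsilon)R(\theta,\delta)+C_\varepsilon(1+\ell)^{C_\varepsilon}\quad\text{for all }\theta,$$
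*where $C_\varepsilon$ depends only on $\varepsilon$.*

*(b) There is also such an estimator with $R(\theta,\tilde\theta)\le3R(\theta,\delta)+C(1+\ell)^2$ for all $\theta$, where $C$ is an absolute constant.*

Since the comparison is pointwise, adaptivity and sharp constants carry over. For example, with an orthonormal design, SLOPE attains the minimax risk $(2+o(1))s\log(p/s)$ over $s$-sparse vectors whenever $s/p\to0$, without knowing $s$ (Su and Candès, 2016). Letting $\varepsilon$ decrease slowly with $p$, we obtain a 95% confidence region whose point of smallest $L_1$ norm has the same property.

Neither the multiplicative factor nor the square in part (b) can be removed.

**Theorem 2.** *Lower Bounds:*

*(a) For every $\alpha$ and every $C$, there are $p$ and $\delta$ such that each estimator satisfying (2) has $\sup_\theta\{R(\theta,\tilde\theta)-R(\theta,\delta)\}>C$.*

*(b) For every $A\ge1$ there is $c_A>0$ with the following property. For all sufficiently small $\alpha$, there are $p$ and $\delta$ such that each estimator satisfying (2) has $\sup_\theta\{R(\theta,\tilde\theta)-A\,R(\theta,\delta)\}\ge c_A\ell^2$.*

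Only (2) is assumed here, so the bounds hold for every penalty.

The proof of Theorem 1 reduces by duality to a Bayes problem. There we must show that the posterior mean is close to any sublevel set of $J$ that the data cannot reject. If it were far away, a small shift of the data along the outward normal would greatly change a likelihood ratio while hardly changing the distribution of the data. Eldan and Lee (2018) use a perturbation of this kind to prove anticoncentration.

The difficulty is that the normal direction depends on the data. We compute it from additional observations that exist only in the proof, and find a range of sample sizes over which the posterior mean hardly moves. This use of side information follows Montanari (2008) and Eldan (2020).

## 4 Matching Least Squares

### 4.1 The approach

When the benchmark is least squares, no multiplicative factor is needed and the estimator is explicit. Let $K_t=\{J\le t\}$, let $\Pi_t$ be the Euclidean projection onto $K_t$, and write $v_t(x)=x-\Pi_tx$. Thus $\Pi_ty$ is the constrained least squares fit.

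Fix $\tau>0$ and $0<\gamma<1$. Let $E_g$ denote expectation over an independent $g\sim N_p(0,\mathbf I)$, and define
$$T_t=E_g|v_t(y+\tau g)|^2,\qquad \nu_t=\tau^{-1}E_g\{g\cdot v_t(y+\tau g)\}.$$
These are smoothed versions of the likelihood ratio statistic for $\theta\in K_t$ and of its degrees of freedom. With $a_1=\gamma-\gamma^2/2$ and $a_2=\gamma\tau^2-\log(1-\gamma)$, set
$$\tilde t=\min\{t\ge0:\ a_1T_t-a_2\nu_t\le\ell\},\qquad \tilde\theta=E_g\,\Pi_{\tilde t}(y+\tau g). \tag{3}$$

Let $\omega=0.7968\ldots$ be the positive root of $1-\omega=e^{-2\omega}$, and let $\kappa=2/\omega=2.51\ldots$.

**Theorem 3.** *The Price Relative to Least Squares:*

*(a) If $2a_1>a_2$, then for every $p$ and $J$ the estimator (3) is confidence tuned at level $1-\alpha$, and*
$$\sup_\theta R(\theta,\tilde\theta)\le p+\frac{2\ell}{a_2}+\frac{2a_2(1+\tau^{-2})}{2a_1-a_2}. \tag{4}$$

*(b) As $\alpha\to0$,*
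$$\sup_{p,J}\ \inf_{\tilde\theta}\ \sup_\theta\,\{R(\theta,\tilde\theta)-p\}=(\kappa+o(1))\,\ell,$$
*where the infimum is over all estimators that are confidence tuned at level $1-\alpha$.*

For $\alpha=0.05$, the choice $\gamma=0.15$ and $\tau^2=0.3$ makes the right side of (4) less than $p+55$.

### 4.2 Computation and interpretation

The quantities in (3) are averages over constrained fits to perturbed responses. They can be approximated with standard path algorithms, although Theorem 3 concerns the exact averages.

Without smoothing, $T_t-2\nu_t$ is the $C_p$ statistic of the constrained fit minus that of the full model. The parameters that give the constant $\kappa$ have $\tau\to0$ and $2a_1-a_2\to0$. In this limit, (3) chooses the sparsest fit whose $C_p$ is within $\kappa\log(1/\alpha)$ of the full model. So the criterion behind AIC, with a suitable allowance, leads to an optimal rule at a high confidence level.

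Tests with data-dependent degrees of freedom were developed for polyhedral hypotheses by Al Mohamad et al. (2020) and Cox and Shi (2023). The averaging in (3) is a form of bagging (Breiman, 1996), and the risk calculation uses the coupled noise of Oliveira et al. (2024).

## 5 Discussion

For a fixed convex penalty, the conflict between confidence and prediction is largely a property of the region used. Our results concern prediction risk with normal errors and known variance. They do not cover the data-dependent weights of the adaptive LASSO, and they make no claim about support recovery. The estimators have small penalty but need not have exact zeros.

Convexity of the penalty matters. Let $J$ count the nonzero coordinates, and take independent priors that are uniform on $\{0,1\}$. With probability at least $1-\alpha-o(1)$, an estimator satisfying (1) has at least $0.4p$ zeros, while at least $0.9p$ coordinates of the posterior mean exceed 0.18. Its excess Bayes risk is therefore of order $p$, and Theorem 1(a) fails.

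Our proof gives a very large $C_\varepsilon$ and no efficient algorithm. We do not know the true growth of the excess risk as a function of $R(\theta,\delta)$, or whether the same bounds can be attained by convex regions.

## Appendix

### A.1 Preliminaries

The sets $K_t$ are compact and convex, and we put $K_\infty=\mathbb R^p$. The projection satisfies
$$v_t(x)\cdot(\theta-\Pi_tx)\le0\qquad(\theta\in K_t). \tag{5}$$
Taking $\theta=\Pi_sx$ gives
$$v_s(x)\cdot v_t(x)\ge|v_t(x)|^2\qquad(s\le t), \tag{6}$$
so that $|v_s-v_t|^2\le|v_s|^2-|v_t|^2$. The distance $|v_t(x)|$ is convex and nonincreasing in $t$, and it is continuous at $t=0$ by compactness. Hence $v_t(x)$ is continuous in $t$.

We write $\phi$ for the $N_p(0,\mathbf I)$ density and $\Phi$ for the standard normal distribution function. The letter $C$ denotes constants that depend only on their subscripts.

### A.2 Proof of Proposition 1

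Let $q=\max_{x\in G}\|x\|_1$. Coverage gives $P(\|z\|_1\le q)\ge1/2$. A median is within one standard deviation of the mean, so $q\ge p\sqrt{2/\pi}-\sqrt p$.

Choose $u\in\{-1,1\}^p$ with $\min_{x\in G}u\cdot x=-q$. If $u_jy_j>q$ for all $j$, then $J$ equals $u\cdot\theta$ on $y+G$, and so $u\cdot\tilde\theta=u\cdot y-q$. Under the prior $N(k^2u,k^2\mathbf I)$, this event has probability tending to one as $k\to\infty$. The Bayes risk in the direction of $u$ is then at least $1+q^2/p-o(1)$. The other $p-1$ directions contribute at least $(p-1)k^2/(1+k^2)$.

Thus the maximal risk is at least $p+q^2/p$. For the ellipsoid, $q^2=p\chi^2_{p,\alpha}$. ∎

### A.3 Proof of Theorem 1

Let $\pi$ be a finitely supported prior, and let $\Lambda$ be a finitely supported measure of total mass $M$. Define
$$m(y)=\int\phi(y-\theta)\,d\pi,\qquad n_t(y)=\int_{K_t}\phi(y-\theta)\,d\Lambda,\qquad L(y)=\min\{t\ge0:n_t(y)\ge m(y)\},$$
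with $L=\infty$ if there is no such $t$. In the next two lemmas, $\theta\sim\pi$. Put
$$d=E(\theta\mid y),\qquad r=E|\theta-d|^2,\qquad Z=\operatorname{dist}(d,K_L),\qquad b=\log(e+M).$$

Let $Y_s=s\theta+W_s$, where $W$ is a standard Brownian motion independent of $\theta$, and identify $y$ with $Y_1$. The posterior means $d_h=E(\theta\mid Y_{1+h})$ form a continuous bounded martingale, with $d_0=d$ and $d_\infty=\theta$. Define
$$\psi_s(x)=\log\int e^{x\cdot\theta-s|\theta|^2/2}\,d\pi,\qquad U=Y_{1+h}-y.$$
Then $d_h=\nabla\psi_{1+h}(y+U)$, and the information gained about $\theta$ is
$$I_h=\log\frac{\pi(\theta\mid Y_{1+h})}{\pi(\theta\mid y)}=U\cdot\theta-\frac h2|\theta|^2-\psi_{1+h}(y+U)+\psi_1(y).$$

**Lemma 1.** *Let $0\le h<k\le\infty$ and $B,D>0$. Put $s^2=(k-h)/(1+k-h)$, with $s=1$ if $k=\infty$. Then*
$$P\{\operatorname{dist}(d_k,K_L)\ge D\}\le\tfrac54P\big(|d_k-d_h|>\tfrac45D\big)+\tfrac54P(I_h\ge B)+2e^{b-B}+2e^{-(sD/(100B))^2}.$$

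*Proof.* Let $\mathcal G$ be generated by $\theta$, $U$ and, if $k<\infty$, by $Y_{1+k}$. Given $\theta$ and $U$, the vector $Y_{1+k}-U$ is the sum of $y$ and an independent normal vector with covariance $(k-h)\mathbf I$. Hence, given $\mathcal G$, the vector $y$ is normal with covariance $s^2\mathbf I$. We hold $\mathcal G$ fixed and regard $d_h$ and $I_h$ as functions of $y$.

The event in question requires $|d_k|\ge D$. In that case, let $t$ be the largest value with $\operatorname{dist}(d_k,K_t)\ge D$, and let $v$ be the unit vector in the direction of $v_t(d_k)$. Both are $\mathcal G$-measurable. By (5),
$$v\cdot\theta'\le v\cdot d_k-D\qquad(\theta'\in K_t). \tag{7}$$
The event also requires $L\le t$, that is, $n_t(y)\ge m(y)$. We may therefore assume that $\Lambda(K_t)>0$.

Consider
$$F(y)=\log\frac{m(y)}{n_t(y)}-I_h(y).$$
Up to a $\mathcal G$-measurable constant,
$$F(y)=\psi_{1+h}(y+U)-\log\int_{K_t}e^{y\cdot\theta'-|\theta'|^2/2}\,d\Lambda(\theta').$$
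Put $\Delta=15B/D$ and $y^-=y-\Delta v$. Convexity of $\psi_{1+h}$ and (7) give
$$F(y)-F(y^-)\ge\Delta\,\{D-|d_k-d_h(y^-)|\}.$$

Suppose that $n_t(y)\ge m(y)$ and $I_h(y)\ge-B$, so that $F(y)\le B$. If also $|d_k-d_h(y^-)|\le\frac45D$, then $F(y^-)\le-2B$. This forces $I_h(y^-)\ge B$ or $n_\infty(y^-)\ge e^Bm(y^-)$. Consequently, the event in the lemma implies that either $I_h(y)<-B$ or $y^-$ belongs to
$$H=\{|d_k-d_h|>\tfrac45D\}\cup\{I_h\ge B\}\cup\{n_\infty\ge e^Bm\}.$$

Given $\mathcal G$, the log likelihood ratio of the law of $y^-$ to that of $y$, evaluated at $y^-$, is $N(\lambda^2/2,\lambda^2)$ with $\lambda=\Delta/s$. By Chernoff's bound, it exceeds $a=\log(5/4)$ with probability at most $\exp\{a/2-a^2/(2\lambda^2)\}$. Hence
$$P(y^-\in H\mid\mathcal G)\le\tfrac54P(y\in H\mid\mathcal G)+2e^{-(sD/(100B))^2}.$$

Finally, $Ee^{-I_h}=1$ and $E\{n_\infty(y)/m(y)\}=M$. Markov's inequality gives $P(I_h<-B)\le e^{-B}$ and $P(n_\infty\ge e^Bm)\le Me^{-B}$. Since $1+\frac54M\le2e^b$, the lemma follows. ∎

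**Lemma 2.** *(a) For every positive integer $N$, $\ EZ^2\le CN^{-1/3}r+C_Nb^{2\cdot5^N}$. (b) $EZ^2\le\frac{125}{64}r+Cb^2$.*

*Proof.* For (b), apply Lemma 1 with $h=0$, $k=\infty$ and $B=b+3\log(1+D)$, noting that $I_0=0$. Multiply by $2D$ and integrate over $D>0$. The first term gives $\frac{125}{64}r$, and the third gives a constant. The last gives at most $Cb^2$, because $D/B\ge\min\{D/(2b),\,D/(6\log(1+D))\}$. This bounds $E\operatorname{dist}^2(\theta,K_L)$, which is at least $EZ^2$ by Jensen's inequality given $y$.

For (a), we proceed in three steps.

*Step 1: Variation of the posterior mean.* Let
$$V=\sup\Big(\sum_i|d_{u_{i+1}}-d_{u_i}|^3\Big)^{1/3},$$
where the supremum is over finite increasing sequences in $[0,\infty]$. Lépingle's (1976) inequality states that the corresponding 3-variation of a real square-integrable martingale $(X_u)$ has second moment at most $C\,E(X_\infty-X_0)^2$.

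For a standard normal vector $g$, let $V_g$ be the 3-variation of $g\cdot d_u$. Since $|x|=\sqrt{\pi/2}\,E_g|g\cdot x|$, Minkowski's inequality gives $V\le\sqrt{\pi/2}\,E_gV_g$. Therefore
$$EV^2\le Cr, \tag{8}$$
with $C$ independent of $p$.

By Itô's formula,
$$I_h=\int_0^h(\theta-d_u)\cdot dW_{1+u}+\frac12\int_0^h|\theta-d_u|^2\,du.$$
This is the logarithm of an exponential martingale of mean one, plus $\int_0^h|\theta-d_u|^2du\le hV^2$. Hence
$$P(I_h\ge B)\le e^{-B/2}+P(hV^2\ge B/2). \tag{9}$$

*Step 2: Averaging over sample sizes.* Fix $D\ge D_0=(2Nb)^{5^N}$. For $0\le i\le N$, put
$$x_i=D^{5^{i-N}},\qquad h_i=x_i/D^2 .$$
Then $x_0\ge2Nb$, $x_{i+1}=x_i^5$ and $h_N\le1$. Apply Lemma 1 with $h=h_i$, $k=h_{i+1}$ and $B=x_i^2$. Here $s^2\ge h_{i+1}/4$, so $(sD/B)^2\ge x_0/4$. Also $e^{b-B}\le e^{-x_0}$, and (9) gives
$$P(I_{h_i}\ge B)\le e^{-x_0}+P(V^2\ge ND^2).$$

At most $2V^3/D^3$ of the increments $|d_{h_{i+1}}-d_{h_i}|$ exceed $\frac45D$. Moreover, $V^2\ge ND^2$ implies $V^3\ge ND^3$. Averaging over $i$ therefore yields
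$$Q(D):=\frac1N\sum_{i=1}^{N}P\{\operatorname{dist}(d_{h_i},K_L)\ge D\}\le\frac52E\min\Big\{1,\frac{2V^3}{ND^3}\Big\}+6\exp\Big(-\frac{D^{5^{-N}}}{40000}\Big).$$
Since $\int_0^\infty2D\min(1,c^3/D^3)\,dD=3c^2$, it follows from (8) that
$$\int_{D_0}^\infty2D\,Q(D)\,dD\le CN^{-2/3}r+C_N. \tag{10}$$

*Step 3: Returning to the observed data.* Let $\rho^2=E(|\theta-d|^2\mid y)$ and $\xi=N^{-1/6}$. Consider the event $A_D=\{Z\ge2D,\ D\ge\xi\rho\}$, which depends only on $y$. On this event, let $u$ be the unit vector in the direction of $v_L(d)$. By (5), for every $k$,
$$\operatorname{dist}(d_k,K_L)\ge Z+u\cdot(d_k-d).$$
Given $y$, the last term has mean zero and variance at most $\rho^2$. Cantelli's inequality shows that, on $A_D$,
$$P\{\operatorname{dist}(d_k,K_L)\ge D\mid y\}\ge\frac{D^2}{D^2+\rho^2}\ge\frac{\xi^2}{2}.$$
Thus $P(A_D)\le2\xi^{-2}Q(D)$. We also have
$$Z^2/4\le D_0^2+\xi^2\rho^2+\int_{D_0}^\infty2D\,1_{A_D}\,dD.$$
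Taking expectations and using $E\rho^2=r$ and (10) proves (a). ∎

*Proof of Theorem 1.* Lemma 2 provides bounds of the form
$$EZ^2\le Ar+C_0b^k,$$
either with $(A,k)=(125/64,2)$ or with $A$ as small as we wish. In both cases, $C_0$ and $k$ depend only on $A$. Put
$$C^*=1+\sup_{M\ge0}\{C_0\log^k(e+M)-\alpha M\}.$$
Since $\log(e+M)\le\ell+\log(e+\alpha M)$, we have $C^*\le C_A(1+\ell)^k$.

We first find a randomized estimator satisfying, for all $\theta$,
$$R(\theta,\tilde\theta)\le(1+A)R(\theta,\delta)+C^*,\qquad P_\theta\{J(\tilde\theta)>J(\theta)\}\le\alpha. \tag{11}$$
The first constraint is omitted wherever $R(\theta,\delta)=\infty$. If it is omitted everywhere, the zero estimator suffices.

We use the following standard fact (Le Cam, 1955). For a dominated model and a compact metric action space, the randomized rules form a compact convex set on which the risk from any nonnegative lower semicontinuous loss is lower semicontinuous. Take the action space $\mathbb R^p\cup\{\infty\}$, with $J(\infty)=\infty$. Both losses in (11) are lower semicontinuous, and a rule with finite risk at one $\theta$ almost never takes the value $\infty$. By compactness, it is enough to satisfy any finite collection of the constraints.

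Suppose that some finite collection cannot be satisfied. The set of vectors of bounds that can be satisfied is closed, convex and closed upward. Strict separation then gives finitely supported nonnegative measures $\pi$ and $\Lambda$ such that every estimator with finite risks has
$$\int R(\theta,\tilde\theta)\,d\pi+\int P_\theta\{J(\tilde\theta)>J(\theta)\}\,d\Lambda>\int\{(1+A)R(\theta,\delta)+C^*\}\,d\pi+\alpha M, \tag{12}$$
where $M$ is the mass of $\Lambda$. The zero estimator shows that $\pi\ne0$, so we may rescale to make $\pi$ a probability measure.

Now take $\tilde\theta=\Pi_Ld$. The first integral in (12) equals $r+EZ^2$. The second is at most
$$\iint1\{J(\theta)<L(y)\}\,\phi(y-\theta)\,d\Lambda\,dy\le\int m(y)\,dy=1,$$
by the definition of $L$. The left side of (12) is therefore at most $(1+A)r+C^*+\alpha M$. This is a contradiction, because $r\le\int R(\theta,\delta)\,d\pi$. Hence (11) can be satisfied.

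To remove the randomization, fix $0<\zeta<1$ and apply (11) with $\zeta\alpha$ in place of $\alpha$. Let $t(y)$ be the smallest $t$ with $P\{J(\tilde\theta)\le t\mid y\}\ge1-\zeta$, and set
$$\bar\theta=E\{\tilde\theta\mid y,\ J(\tilde\theta)\le t(y)\}.$$
By convexity, $J(\bar\theta)\le t(y)$ and $R(\theta,\bar\theta)\le R(\theta,\tilde\theta)/(1-\zeta)$. If $t(y)>J(\theta)$, then $P\{J(\tilde\theta)>J(\theta)\mid y\}>\zeta$. By Markov's inequality, this has probability at most $\alpha$, so $\bar\theta$ satisfies (1).

Small values of $A$ and $\zeta$ give part (a). The values $A=125/64$ and $\zeta=0.01$ give part (b). ∎

### A.4 Proof of Theorem 2

In each part we bound the supremum by an average over a prior with marginal density $m$. If $\mathcal L=m/\phi$, then (2) implies, under this prior,
$$P(\tilde\theta\ne0)\le\sqrt{\alpha E_0\mathcal L^2},\qquad P(\tilde\theta\ne0)\le\alpha x+P(\mathcal L>x)\quad(x>0). \tag{13}$$

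(a) We use a sparse mixture of the type studied by Ingster (1997). Fix $\mu>0$. Let the $\theta_j$ be independent, equal to $\mu$ with probability $w$ and to zero otherwise, where $pw^2e^{\mu^2}=\ell/2$. Let $\delta$ be the posterior mean, so that
$$\delta_j=\frac{\mu wl_j}{1-w+wl_j},\qquad l_j=e^{\mu y_j-\mu^2/2}.$$
As $p\to\infty$, dominated convergence gives $pE\delta_j^2\to\mu^2\ell/2$, and $E\delta_j^4=O(p^{-2})$. Hence $|\delta|^2\to\mu^2\ell/2$ in probability.

Also $E_0\mathcal L^2=\{1+w^2(e^{\mu^2}-1)\}^p\le e^{\ell/2}$, so (13) gives $P(\tilde\theta\ne0)\le\alpha^{1/4}$. The excess Bayes risk is
$$E|\tilde\theta-\delta|^2\ge E\big(|\delta|^21\{\tilde\theta=0\}\big)\ge\tfrac12\mu^2\ell\,(1-\alpha^{1/4})-o(1),$$
uniformly in $\tilde\theta$. Since $\mu$ is arbitrary, (a) follows.

(b) Choose $c>0$ with $A\Phi(-c/2)\le0.1$. Put $a=\ell/(c+2)$ and $p=\lceil e^{(a-c)^2/2}\rceil$. Let $\theta$ be uniform on the vectors $a\mathbf e_j$, and let $\delta=a\mathbf e_{j^*}$, where $j^*$ maximizes $y_j$. As $\alpha\to0$, the probability that $\delta\ne\theta$ is at most
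$$\Phi(-c/2)+p\,\Phi(c/2-a)=\Phi(-c/2)+o(1).$$
Hence $A\,R(\theta,\delta)\le(0.2+o(1))a^2$ on the support of the prior.

Here $\mathcal L=p^{-1}\sum_je^{ay_j-a^2/2}$. Under $\theta=a\mathbf e_1$, the first term is at most $e^{a(z_1+c)}$, and the other terms have total mean at most one. Thus $\mathcal L\le2e^{a(c+1)}$ with probability at least $\Phi(1)-o(1)$. By (13),
$$P(\tilde\theta=0)\ge\Phi(1)-2e^{-a}-o(1)>0.8$$
for small $\alpha$. The Bayes risk of $\tilde\theta$ is then at least $0.8a^2$, and we may take $c_A=1/\{2(c+2)^2\}$. ∎

### A.5 Proof of Theorem 3

Write $v_t=v_t(y+\tau g)$ and $\bar v_t=E_gv_t$. The map $x\mapsto v_t(x)$ is the 1-Lipschitz gradient of a convex function. So $\bar v_t$ is smooth in $y$, and its Jacobian is symmetric with eigenvalues in $[0,1]$. By Gaussian integration by parts, the trace of this Jacobian is $\nu_t$. Both $T_t$ and $\nu_t$ are continuous in $t$, and $T_t\to0$ as $t\to\infty$, so the minimum in (3) exists.

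*Confidence level.* Take $t=J(\theta)$. The map $y\mapsto y-\gamma\bar v_t(y)$ is injective, and a change of variables gives
$$E_\theta\Big[\det(\mathbf I-\gamma\nabla\bar v_t)\exp\big(\gamma\,\bar v_t\cdot z-\tfrac12\gamma^2|\bar v_t|^2\big)\Big]\le1.$$
Since $1-\gamma x\ge(1-\gamma)^x$ on $[0,1]$, the determinant is at least $(1-\gamma)^{\nu_t}$. By (5), $v_t\cdot(z+\tau g)\ge|v_t|^2$, and averaging over $g$ gives $\bar v_t\cdot z\ge T_t-\tau^2\nu_t$. Also $|\bar v_t|^2\le T_t$. Therefore
$$E_\theta\exp(a_1T_t-a_2\nu_t)\le1.$$
By Markov's inequality, $\tilde t\le J(\theta)$ with probability at least $1-\alpha$. Convexity gives $J(\tilde\theta)\le\tilde t$, which proves (1).

*Risk.* The vector $z'=z-g/\tau$ is independent of $y+\tau g$ and has covariance $(1+\tau^{-2})\mathbf I$. For every $t$, we have $E_g(v_t\cdot z')=\bar v_t\cdot z-\nu_t$. Put $c=2a_1/a_2-1>0$. Since $\tilde\theta=y-\bar v_{\tilde t}$,
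$$
\begin{aligned}
|\tilde\theta-\theta|^2-|z|^2&=|\bar v_{\tilde t}|^2-2\bar v_{\tilde t}\cdot z\\
&\le\frac2{a_2}(a_1T_{\tilde t}-a_2\nu_{\tilde t})+E_g\big(-2v_{\tilde t}\cdot z'-c|v_{\tilde t}|^2\big)\\
&\le\frac{2\ell}{a_2}+E_g\sup_t\big(-2v_t\cdot z'-c|v_t|^2\big).
\end{aligned}
$$

Condition on $y+\tau g$, and let $B$ be a real Brownian motion with variance $1+\tau^{-2}$ per unit time. By (6), the Gaussian process $-v_t\cdot z'$ has the same variances as $B(|v_t|^2)$, and covariances at least as large. Slepian's (1962) inequality then shows that the supremum above is stochastically no larger than $\sup_{s\ge0}\{2B(s)-cs\}$. This last variable is exponential with mean $2(1+\tau^{-2})/c$, which proves (4).

*Upper bound in (b).* The function $f(\gamma)=2\gamma-\gamma^2+\log(1-\gamma)$ has a simple zero at $\gamma^*=1-\sqrt{1-\omega}$ and is positive on $(0,\gamma^*)$. Take $\gamma=\gamma^*-\ell^{-1/3}$ and $\tau^2=f(\gamma)/(2\gamma)$. Then $\tau^2$ and $2a_1-a_2=f(\gamma)/2$ both have exact order $\ell^{-1/3}$, and $a_2=\omega+O(\ell^{-1/3})$. The excess in (4) is $\kappa\ell+O(\ell^{2/3})$.

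*Lower bound in (b).* Fix $0<\xi<1$ and put $s=\omega/(1-\omega)$, so that $\log(1+s)=2\omega$. Take any penalty in dimension
$$p=\lfloor2(1-\xi)\ell/(s-2\omega)\rfloor,$$
with the prior $N(0,s\mathbf I)$. Under the marginal distribution of $y$,
$$\log\mathcal L=\frac{s|y|^2}{2(1+s)}-p\omega=(1-\xi+o_P(1))\,\ell.$$
By (13) with $x=e^{(1-\xi/2)\ell}$, we get $P(\tilde\theta\ne0)\to0$, uniformly over estimators satisfying (2). Their Bayes risk is therefore at least $E(|\theta|^21\{\tilde\theta=0\})=(1-o(1))ps$. Since $(s-1)/(s-2\omega)=1/\omega$, the excess over $p$ is at least $(1-\xi-o(1))\kappa\ell$. Letting $\xi\to0$ completes the proof. ∎
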